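# THE PRICE OF KEEPING THE SELECTED EXPERT: SHARP MEMORY COSTS FOR LIPSCHITZ REPAIR OF HARD-ROUTED MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much must each branch of a mixture of experts store if the mixture is made $L$-Lipschitz without changing which expert is selected? We study the worst case for $n$ scalar experts of $W$ bits each, with affine Top-1 routing, a positive Lipschitz input density, and large $L$. The repair may lose a constant factor $A$ over the best $L$-Lipschitz approximation. There is a sharp threshold $A_*$, given by a one-dimensional moment problem, with $4.34<A_*<4.93$. For $A<A_*$, the required memory per branch is $\Theta(nW)$, a constant fraction of the entire mixture. For every constant $A>A_*$, it is $\Theta(\sqrt n\,W)$, provided $W$ exceeds a quasi-polynomial function of $n$. The lower bounds hold under the uniform distribution and for every branch architecture, including deep networks, multiplicative gates, and nonlinear heads. They also apply to real parameters, through pseudo-dimension. The upper bounds concern storage and do not assert efficient evaluation.

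## 1 INTRODUCTION

A hard-routed mixture jumps where its router switches experts. *Beyond Boundary Agreement* (Anonymous, under review), called BBA below, studies the squared error incurred by removing these jumps under a Lipschitz budget, with the router fixed. Adjacent branches must then agree on their interface, so each needs information about its neighbors.

BBA's Theorem 5 quantifies this need for additive shallow branches. It proves a loss factor below $1+1/432$, and its gap vanishes once a branch can hold one more expert. BBA lists the architectural restriction as a limitation, because depth, gates, or a nonlinear head can defeat its knot count. We determine how far the obstruction extends when the architecture is arbitrary.

**Good fidelity requires nearly full replication.** To keep the loss factor below $A_*$, some branch may need the capacity of $\Omega(n)$ experts (Theorem 5).

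**Every constant factor has a polynomial price.** For each constant loss factor and sufficiently large experts, some branch may need the capacity of $\Omega(\sqrt n)$ experts (Theorem 6). In the example, neighboring experts nearly agree. Yet no branches of substantially smaller capacity agree exactly while staying close to them.

**Both bounds are optimal.** Above $A_*$, storing $O(\sqrt n)$ experts' worth of bits suffices for every affine Top-1 router and positive Lipschitz density, when $W\ge n\log n$ (Theorem 7). All three theorems concern scalar outputs and large $L$.

## 2 PROBLEM AND COMPUTATIONAL MODEL

Let $\Omega\subset\mathbb R^d$ be a full-dimensional compact convex polytope. Let $\mu$ be a probability measure whose density $\rho$ is positive and Lipschitz on all of $\Omega$. The router selects the largest of $n$ distinct affine scores, giving closed cells $C_i$, assumed full-dimensional. A model $F=(E_1,\dots,E_n)$ outputs $E_i$ on $C_i$. As in BBA,
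$$\mathcal R(G;F)=\int|G-F|^2\,d\mu,\qquad \mathcal R_L^*(F)=\min_{\mathrm{Lip}(G)\le L}\mathcal R(G;F).$$

An *$(n,W)$-instance* consists of $\Omega$, $\mu$, the router, and classes $\mathcal E_1,\dots,\mathcal E_n$, each containing at most $2^W$ scalar Lipschitz functions. For example, $\mathcal E_i$ may be a network with $W$ bits of weights. Put $\mathcal F=\prod_i\mathcal E_i$.

**Branch memory.** A *repair architecture* is any list of classes $\mathcal G_i$ of continuous functions on $C_i$. It *achieves factor $A$ at budget $L$* if every $F\in\mathcal F$ has an $L$-Lipschitz repair $G$ with
$$G|_{C_i}\in\mathcal G_i\ \text{ for all } i,\qquad \mathcal R(G;F)\le A\,\mathcal R_L^*(F).$$
Its memory is $\max_i\log|\mathcal G_i|$, with logarithms to base two. Define
$$\mathsf B_A(n,W)=\sup_{\text{instances}}\ \limsup_{L\to\infty}\ \big(\text{least memory achieving factor $A$ at budget $L$}\big).$$

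The architecture may depend on the instance and on $L$. Each branch may be chosen with knowledge of all $n$ experts. Everything a branch reads that varies with $F$ is charged, including a shared expert or trace network. Storing all of $F$ in every branch gives $\mathsf B_A\le nW$ for $A\ge1$.

Our lower bounds hold for the pseudo-dimension $\mathrm{Pdim}(\mathcal G_i)$, the VC dimension of the subgraphs of its members. Since $\mathrm{Pdim}(\mathcal G_i)\le\log|\mathcal G_i|$, they imply memory bounds.

**Reduction to traces.** Let $\Sigma_{ij}=C_i\cap C_j$, and let $\|\cdot\|_{ij}$ be the $L^3$ norm for $\nu_{ij}=\rho\,\mathcal H^{d-1}|_{\Sigma_{ij}}$. For traces $h_{ij}=h_{ji}$, set
$$\Psi(h;F)=\frac13\sum_{i<j}\big(\|E_i-h_{ij}\|_{ij}^3+\|E_j-h_{ij}\|_{ij}^3\big),\qquad \mathcal S(F)=\frac1{12}\sum_{i<j}\|E_i-E_j\|_{ij}^3 .$$
Midpoint traces minimize $\Psi$, with value $\mathcal S$. Call a trace *admissible* if it is Lipschitz and compactly supported in the relative interior of its facet. On a lower-dimensional $\Sigma_{ij}$ we take it to be zero. Admissible traces are dense in $L^3(\nu_{ij})$.

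The next lemma adapts BBA's surface law and clipping construction, recording what each branch must know.

**Lemma 1 (Local trace reduction).** *Fix $F$ with $|E_i|\le M$, and let $L\to\infty$.*

*(i) Uniformly over $L$-Lipschitz $G$, we have $L\mathcal R(G;F)\ge\Psi(\mathrm{clip}(G,-M,M);F)-o(1)$.*

*(ii) For fixed admissible $h$, some $L$-Lipschitz $G$ satisfies $L\mathcal R(G;F)\le\Psi(h;F)+o(1)$. Its branch on $C_i$ depends only on $L$, $E_i$, and $(h_{ij})_j$.*

*In particular, $L\mathcal R_L^*(F)\to\mathcal S(F)$.*

Appendix A.1 gives the proof.

## 3 A THRESHOLD SEPARATES TWO MEMORY REGIMES

Let $\beta$ be the least constant such that all independent, finitely supported real random variables $X,Y$ satisfy
$$\min_{z\in\mathbb R}\mathbb E\big[|X-z|^3+|Y-z|^3\big]\le\beta\,\mathbb E|X-Y|^3.\tag{1}$$
This is the cubic barycentric constant of Naor and Oleszkiewicz (2019), taken on the real line. Put $A_*=4\beta$. Appendix B shows that
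$$100/23\le A_*\le 64/13.\tag{2}$$
Below, $c_A$ and $C_A$ denote positive constants depending only on $A$.

**Theorem 2 (Sharp branch memory).** *Fix $A\ge1$, and let $n\ge C_A$. Then*
$$\mathsf B_A(n,W)=\begin{cases}\Theta_A(nW),&A<A_*,\quad W\ge C_A,\\[2pt] \Theta_A(\sqrt n\,W),&A>A_*,\quad W\ge 2^{(\log n)^{C_A}}.\end{cases}$$

This follows from $\mathsf B_A\le nW$ and Theorems 5–7. The square-root obstruction also gives a separation in network size.

**Corollary 3 (Branch size beyond shallow networks).** *Fix $A\ge1$. For all large $n$, there are $W\le2^{(\log n)^{C_A}}$ and an $(n,W)$-instance with uniform inputs whose experts are ReLU networks with $O_A(W)$ parameters and depth $(\log n)^{O_A(1)}$. For all large $L$, every architecture achieving factor $A$ obeys the following bounds.*

*(a) If its branches are ReLU networks with at most $P$ real parameters and depth at most $D$, then $PD\log P\ge c_A\sqrt n\,W$.*

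*(b) If its branches are circuits of any depth with at most $P$ gates, drawn from a fixed finite set of unary and binary real operations and $B$-bit constants, then $P(B+\log(P+n))=\Omega_A(\sqrt n\,W)$.*

Skip connections are allowed. At polylogarithmic depth or precision, the branch size must therefore grow by a factor $\sqrt n/\mathrm{polylog}\,n$. Appendix E proves the corollary.

The lower bounds extend to Top-$k$ routing with an arithmetic mean. Adding $k-1$ always-selected zero experts preserves the cells and only rescales the output.

## 4 INDEPENDENT EXPERTS FORCE LINEAR MEMORY

Both lower bounds use the uniform measure on $(x,y)\in[0,1]^n\times[0,1]$ and the *coordinate router* $\arg\max_i x_i$.

Designate $r$ experts as rows and $r$ others as columns. An *entry* $e=(i,j,c)$ consists of a row, a column, and an index $c\in[w]$. Each row and each column has $R=rw$ entries. Write $\operatorname{avg}$ for the average over entries.

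**Lemma 4 (From arrays to mixtures).** *Let $n\ge\max\{3,2r\}$, $A\ge1$, and $0<\varepsilon<1$. Consider a finite family of pairs $a,a'\in[-1,1]^{r\times r\times w}$. Suppose each row of $a$ and each column of $a'$ takes at most $2^W$ values over the family.*

*There is an $(n,W)$-instance with the coordinate router such that the following holds for all large $L$. If an architecture with pseudo-dimensions at most $b$ achieves factor $A$, then every pair has an array $h\in[-1,1]^{r\times r\times w}$ with*
$$\operatorname{avg}\big(|a-h|^3+|a'-h|^3\big)\le\frac A4\operatorname{avg}|a-a'|^3+\varepsilon.\tag{3}$$
*Moreover, each row and each column of $h$ is within root-mean-square distance $\varepsilon$ of a set $\mathcal N\subset[-1,1]^R$ with $\ln|\mathcal N|\le C_\varepsilon(b+1)$. This set depends on the architecture and on the row or column, but not on $(a,a')$.*

Here $a_e$ and $a'_e$ are the two experts' values on a patch of $\Sigma_{ij}$, and $h_e$ is the clipped repair's average there. Appendix A.2 gives the construction.

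**Theorem 5 (Linear obstruction).** *Let $1\le A<A_*$ and $n,W\ge C_A$. There is an $(n,W)$-instance with the coordinate router such that, for all large $L$, achieving factor $A$ requires $\max_i\mathrm{Pdim}(\mathcal G_i)\ge c_AnW$.*

*Proof.* Write $\varphi_X(z)=\mathbb E|X-z|^3$. By (1) and scaling, there are independent finitely supported $X,Y\in[-1,1]$ and $\Delta>0$ with
$$\min_z\big(\varphi_X(z)+\varphi_Y(z)\big)\ge\tfrac A4\mathbb E|X-Y|^3+\Delta .$$
Take independent copies $X_{ic},Y_{jc}$, and put $a_{ijc}=X_{ic}$ and $a'_{ijc}=Y_{jc}$. Lemma 4 applies with $r=\lfloor n/2\rfloor$ and $w=\Theta_A(W)$.

Fix a column and a vector $f$ in its set $\mathcal N$. The $R$ variables $|X_{ic}-f_{ic}|^3$ are independent, lie in $[0,8]$, and have means $\varphi_X(f_{ic})$. Apply Hoeffding's maximal inequality over $\mathcal N$, and use that the cubes are $12$-Lipschitz. Averaging over columns gives
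$$\mathbb E\operatorname{avg}|a-h|^3\ge\mathbb E\operatorname{avg}\varphi_X(h)-O\Big(\varepsilon+\sqrt{C_\varepsilon(b+1)/R}\Big).$$
The row sets give the same bound for $a'$ and $\varphi_Y$. Adding the two and comparing with (3) yields
$$\Delta\le O\Big(\varepsilon+\sqrt{C_\varepsilon(b+1)/R}\Big).$$
Taking $\varepsilon$ to be a small multiple of $\Delta$ gives $b+1=\Omega_A(R)=\Omega_A(nW)$. □

## 5 NEARLY AGREEING EXPERTS FORCE SQUARE-ROOT MEMORY

Forcing a larger loss calls for correlated experts with small jumps. Perturbing a continuous mixture of similar size does not work, since each branch could store its unperturbed expert and use it as the trace. The disagreement must be small and also impossible to remove cheaply.

**Theorem 6 (Obstruction at every constant factor).** *Let $A\ge1$, $n\ge C_A$, and $W\ge2^{(\log n)^{C_A}}$. There is an $(n,W)$-instance with the coordinate router such that, for all large $L$, achieving factor $A$ requires $\max_i\mathrm{Pdim}(\mathcal G_i)\ge c_A\sqrt n\,W$.*

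**Construction and lower-bound mechanism.** Place independent Gaussians on a vector space over $\mathbb F_q$, where $q\asymp\sqrt n$. Each expert stores phase-weighted sums along one family of parallel lines, and so holds a $1/q$ fraction of the data. A row direction and a column direction span $q\times q$ blocks. On each block, the two experts compute linear forms $\xi,\xi'$ with correlation close to a number $\lambda$ slightly below one.

We choose the phases so that the residuals $\xi'-\lambda\xi$ along a row spread over order $qW$ dimensions, up to a small error. A row class of much smaller capacity cannot correlate with them. The same holds for $\xi-\lambda\xi'$ along a column. A common trace lies in both classes, and
$$(1-\lambda^2)\,\xi=\lambda(\xi'-\lambda\xi)+(\xi-\lambda\xi').$$
It therefore cannot correlate with the expert's own output. Its error is of constant order, while the jump is arbitrarily small. Appendix C proves these statements.

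## 6 SQUARE-ROOT MEMORY SUFFICES ABOVE THE THRESHOLD

**Theorem 7 (Matching repair).** *Let $A>A_*$, $n\ge2$, and $W\ge n\log n$. For every $(n,W)$-instance and all large $L$, some architecture achieves factor $A$ with memory at most $C_A\sqrt n\,W$.*

*Proof idea.* Every branch stores the same $t$ suitably chosen experts. Conditioned on these, each expert has total pairwise information $O(nW/t)$ with the others. We show that a pair with mutual information $I$ admits a list of about $2^{O_\varepsilon(I)}$ traces achieving factor $A_*+\varepsilon$. Both endpoints store the index of the chosen trace. The memory is $O_\varepsilon(tW+nW/t)$, which is smallest at $t\asymp\sqrt n$. Appendix D proves the bound simultaneously for every branch and every model. □

## 7 RELATION TO EXISTING APPROACHES AND COMPUTATIONAL SCOPE

**Lipschitz repair.** BBA is the closest work. The repair problem, the cubic trace functional, and the clipping primitive come from it, and it builds on McShane (1934) and Buccheri et al. (2023). Huu et al. (2026) smooth a mixture by activating further experts near interfaces. Our lower bounds measure the cost of forbidding those calls.

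**Labels and agreement.** Approximate distance labels for graphs also drop from linear to roughly square-root size at a threshold, namely stretch three (Thorup and Zwick, 2005). There, larger constant stretch keeps lowering the exponent. Theorem 6 shows that this does not happen for repair. The gap between correlation and exact agreement goes back to Gács and Körner (1973).

**Borrowed ideas.** Conditioning on a few variables to weaken pairwise dependence is the pinning method of Montanari (2008) and Raghavendra and Tan (2012). The sets $K_i$ in Appendix C use minimum-weight Reed–Muller words, as in the short code of Barak et al. (2015). The phase construction is motivated by almost commuting matrices without commuting approximants (Voiculescu, 1983). The two-sided residual argument is in the spirit of Aumann (1976).

## 8 LIMITATIONS AND CONCLUSION

**Limitations.** The results are worst-case and scalar, and the required size of $L$ depends on the instance. Theorem 7 excludes densities that jump across interfaces, and its decoder may be computationally expensive. Theorem 6 needs experts of at least quasi-polynomial size. We give no closed form for $A_*$ and do not determine the memory at $A=A_*$.

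**Conclusion.** In this setting, boundary agreement has a capacity cost that no choice of architecture removes. The worst-case replication factor has order $n$ below $A_*$ and order $\sqrt n$ at every constant loss factor above it.

## A GEOMETRIC REDUCTIONS

### A.1 Proof of Lemma 1

Let $B$ bound the experts' Lipschitz constants.

**Lower bound.** Replacing $G$ by $\bar G=\mathrm{clip}(G,-M,M)$ increases neither its risk nor its Lipschitz constant. Choose a compact subset of the relative interior of each facet. For large $L$, the normal prisms of depth $2M/L$ over these subsets are disjoint and lie in the incident cells.

At height $t$ above a facet point $z$, the error in $C_i$ is at least
$$\big(|E_i(z)-\bar G(z)|-(L+B)t\big)_+ .$$
Its square, integrated against the density, equals $\rho(z)|E_i(z)-\bar G(z)|^3/(3L)+O(L^{-2})$, uniformly in $G$. Integrate over $z$ and sum. The cubic terms are at most $8M^3$, so letting the subsets exhaust the facets proves (i).

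**Upper bound.** Let $\Sigma_i$ be the union of the internal facets of $C_i$. The support of each $h_{ij}$ has positive distance from the other facets. Hence the traces form a single Lipschitz function on $\Sigma_i$, with some constant $B_i$. Let $H_i$ be its McShane extension, put $d_i=\mathrm{dist}(\cdot,\Sigma_i)$, and define
$$G_i=\mathrm{clip}\big(E_i,\ H_i-(L-B_i)d_i,\ H_i+(L-B_i)d_i\big).$$
For large $L$, all three arguments are $L$-Lipschitz, and so is $G_i$. Neighboring branches equal $h_{ij}$ on a common facet and zero on a lower-dimensional intersection. Since $\Omega$ is convex, they glue to an $L$-Lipschitz function.

The error is $(|E_i-H_i|-(L-B_i)d_i)_+$, which vanishes beyond distance $O(1/L)$ from $\Sigma_i$. Take a point of this layer whose nearest facet is $\Sigma_{ij}$. Let $z$ be its projection onto the facet's hyperplane and $t\le d_i$ its height. Then $z$ is within $O(1/L)$ of $\Sigma_{ij}$. With $E_i$ extended as a Lipschitz function, the error is at most
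$$\big(|E_i-H_i|(z)+O(1/L)-(L-B_i)t\big)_+ .$$
Squaring and integrating proves (ii).

The final assertion follows from $\Psi\ge\mathcal S$ and the density of admissible traces. □

### A.2 Proof of Lemma 4

For distinct experts $i,j$ and small $\eta>0$, put
$$\gamma_{ijc}(x,y)=\mathrm{clip}\Big(\eta^{-1}\min\Big\{x_j-\max_{l\ne i,j}x_l,\ y-\tfrac{c-1}w,\ \tfrac cw-y\Big\}-1,\ 0,\ 1\Big).$$
Define the row and column experts by
$$E_i=\sum_{j,c}\mathrm{clip}(a_{ijc},-\gamma_{ijc},\gamma_{ijc}),\qquad E_j=\sum_{i,c}\mathrm{clip}(a'_{ijc},-\gamma_{jic},\gamma_{jic}),$$
and set all other experts to zero. At most one term of each sum is nonzero at any input. Each expert is thus Lipschitz, bounded by one, and has at most $2^W$ possibilities.

On $\Sigma_{ij}$ we have $\gamma_{ijc}=\gamma_{jic}$, and $\gamma_{ilc}=0$ for $l\ne j$. So only row–column facets carry jumps, and the jump over the $c$th interval of $y$ is at most $|a_e-a'_e|$. By symmetry, $v=\nu_{ij}(\Sigma_{ij})/w$ does not depend on $i,j$. Hence
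$$\mathcal S(F)\le\frac v{12}\sum_e|a_e-a'_e|^3 .$$

The patches $D_e=\Sigma_{ij}\cap\{\gamma_{ijc}=1\}$ have equal measure. Choose $\eta$ so that this measure is at least $(1-\varepsilon/32)v$. Let $h_e$ be the average of $\mathrm{clip}(G,-1,1)$ on $D_e$. Lemma 1(i) and Jensen's inequality give
$$L\mathcal R(G;F)\ge(1-\varepsilon/32)\frac v3\sum_e\big(|a_e-h_e|^3+|a'_e-h_e|^3\big)-o(1).$$
Each summand is at most $16$, the family is finite, and $L\mathcal R_L^*\to\mathcal S$. This proves (3) for large $L$.

Haussler (1995) proved that a $[0,1]$-valued class of pseudo-dimension $b$ has, for every probability measure, an internal $L^1$ cover of radius $\alpha\le1$ and size at most $\mathrm e(b+1)(2\mathrm e/\alpha)^b$. Clipping does not increase pseudo-dimension. After rescaling, we can therefore cover each clipped branch class on the union of its patches at $L^1$ radius $\varepsilon^2/2$, using $\exp(C_\varepsilon(b+1))$ functions.

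Patch averaging contracts $L^1$. For vectors in $[-1,1]^R$, the mean squared difference is at most twice the mean absolute difference. The patch averages of the covering functions thus form the required set $\mathcal N$. Because $G$ is continuous, the row and column branches produce the same $h_e$. □

## B THE THRESHOLD CONSTANT

Put $\psi(x)=x|x|$. Let $\kappa_t(x)=(x-t)_+$ for $t>0$ and $\kappa_t(x)=(t-x)_+$ for $t<0$. Then $\int\kappa_t(x)^2dt=|x|^3/3$, and
$$|x-y|^3=|x|^3+|y|^3-3\psi(x)y-3x\psi(y)+12\int\kappa_t(x)\kappa_t(y)\,dt.\tag{4}$$
For opposite signs this is the binomial formula. For $x\ge y\ge0$, the integral equals $xy^2/2-y^3/6$, which verifies it. The remaining cases follow by symmetry. The inequality obtained by dropping the integral appears in Naor and Oleszkiewicz (2019).

**Upper bound in (2).** Translate so that $z=0$ is optimal in (1). Then $\mathbb E\psi(X)=-\mathbb E\psi(Y)$, and (4) gives
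$$\mathbb E|X-Y|^3\ge\sum_{Z\in\{X,Y\}}\big(\mathbb E|Z|^3+3\,\mathbb EZ\,\mathbb E\psi(Z)\big).$$
We claim that $-\mathbb EZ\,\mathbb E\psi(Z)\le\mathbb E|Z|^3/16$. This is trivial if $\mathbb EZ=0$. Otherwise, scale so that $\mathbb EZ=-1$ and take expectations in
$$\psi(x)\le|x|^3/16+4(x+1).$$
This inequality follows from $x(x-8)^2\ge0$ for $x\ge0$, and from $(x+2)^2\ge0$ for $x<0$. Hence $\beta\le16/13$.

**Lower bound in (2).** Let $X=16$ with probability $1/65$ and $X=-1$ otherwise. Let $Y$ be an independent copy of $-X$. By symmetry and convexity, the minimum in (1) is $2\mathbb E|X|^3=128$. Also,
$$\mathbb E|X-Y|^3=\frac{32^3+128\cdot15^3+4096\cdot2^3}{65^2}=128\cdot\frac{23}{25}.$$
Hence $\beta\ge25/23$. □

## C COMPLETE PROOF OF THE SQUARE-ROOT OBSTRUCTION

Fix $0<\theta\le1/2$, to be chosen from $A$. Let $s$ be the least integer with $\delta:=2^{-s}\le\theta^4$. Unsubscripted $O(\cdot)$ constants in this appendix are absolute.

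### C.1 Lines, blocks, and phases

Let $q=2^m$ be the largest power of two with $2q^2\le n$. Index the rows, and separately the columns, by $\mathbb F_2^{2m}\setminus\{0\}$. Thus $r=q^2-1$. Put
$$\mathbb V=(\mathbb F_q^{2m})^{\otimes s},\qquad v_i=i^{\otimes s},\qquad N=|\mathbb V|^2=2^{(2m)^{s+1}}.$$
The $v_i$ are distinct nonzero vectors with entries in $\{0,1\}$, so no two are parallel.

Each $k\in\mathcal K=(\mathbb F_2^{2m})^s$ defines the linear functional $k_1\otimes\dots\otimes k_s$ on $\mathbb V$. It satisfies $k(v_i)=\prod_l(k_l\cdot i)\in\{0,1\}$. Let $K_i=\{k:k(v_i)=1\}$. Two distinct nonzero binary vectors are linearly independent, so
$$|K_i|=\delta|\mathcal K|,\qquad |K_i\cap K_{i'}|=\delta^2|\mathcal K|\quad(i\ne i').\tag{5}$$

We use three kinds of subsets of $\mathbb V^2$:

- A *line of row $i$* is a set $(p_1+\mathbb F_qv_i)\times\{p_2\}$.
- A *line of column $j$* is a set $\{p_1\}\times(p_2+\mathbb F_qv_j)$.
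- An *$(i,j)$-block* is a set $(p_1+\mathbb F_qv_i)\times(p_2+\mathbb F_qv_j)$.

The entries are the triples $e=(i,j,c)$ with $c$ an $(i,j)$-block. Hence $w=N/q^2$ and $R=rw\ge N/2$.

Take independent standard real Gaussians $g_{kk'}(\alpha,\alpha')$, for $k,k'\in\mathcal K$ and $\alpha,\alpha'\in\mathbb F_q$. For $S,S'\subset\mathcal K$ and $p\in\mathbb V^2$, define
$$\omega_{S,S'}(p)=\frac{\theta}{\delta|\mathcal K|}\sum_{k\in S,\ k'\in S'}g_{kk'}\big(k(p_1),k'(p_2)\big).$$
For each entry, define unit vectors in $\mathbb C^{\mathbb V^2}$ by
$$u_e=q^{-1}\mathbf 1_c\exp(\mathrm i\,\omega_{\mathcal K\setminus K_i,K_j}),\qquad u'_e=q^{-1}\mathbf 1_c\exp(\mathrm i\,\omega_{\mathcal K,K_j}).$$
Since $k(v_i)=0$ for $k\notin K_i$, the vector $u_e$ is constant on each line of row $i$. The phase of $u'_e$ does not depend on $i$.

We have $u'_e=u_e\exp(\mathrm i\phi_{ij})$, where $\phi_{ij}=\omega_{K_i,K_j}$ has variance $\theta^2$ at each point. By Jensen's inequality,
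$$\mathbb E_g\|u_e-u'_e\|^3=O(\theta^3).\tag{6}$$

### C.2 The residuals are spread out

Put
$$\phi^{\rm row}_{ij}=\phi_{ij}-\delta\,\omega_{K_i,\mathcal K},\qquad \phi^{\rm col}_{ij}=\phi_{ij}-\delta\,\omega_{\mathcal K,K_j}.$$
Each subtracted term has variance $\delta\theta^2$.

Fix a line $\ell$ of row $i$. We claim that the variables $\phi^{\rm row}_{ij}(p)$, over all columns $j$ and all $p\in\ell$, are independent $N(0,\theta^2(1-\delta))$.

They involve only $k\in K_i$, and each such $k$ takes distinct values along $\ell$. Different points therefore use disjoint sets of Gaussians. At a single point, the coefficients are proportional to $\mathbf 1_{K_j}(k')-\delta$. By (5), these functions of $k'$ are pairwise orthogonal, with mean square $\delta(1-\delta)$. This proves the claim. The symmetric statement holds for $\phi^{\rm col}_{ij}$ on a line of column $j$.

Let $\lambda=\exp(-\theta^2(1-\delta)/2)$, so that $1-\lambda^2\ge\theta^2/4$. Define
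$$z_e=u_e\big(\exp(\mathrm i\phi^{\rm row}_{ij})-\lambda\big),\qquad z'_e=u'_e\big(\exp(-\mathrm i\phi^{\rm col}_{ij})-\lambda\big).$$
These differ from $u'_e-\lambda u_e$ and $u_e-\lambda u'_e$, respectively, by vectors of expected squared norm at most $\delta\theta^2$. Therefore
$$u_e=\frac{\lambda z_e+z'_e}{1-\lambda^2}+\zeta_e,\qquad \mathbb E_g\|\zeta_e\|^2\le\frac{64\,\delta}{\theta^2}\le64\,\theta^2.\tag{7}$$

Now fix $e=(i,j,c)$. Other $(i,j)$-blocks are disjoint from $c$. For each $j'\ne j$, exactly $q$ of the $(i,j')$-blocks meet $c$, each in a single line of row $i$. Let $f$ be the entry of such a block.

On the common line, $u_e\overline{u_f}$ is constant and has modulus $q^{-2}$. The remaining factors of $z_e$ and $z_f$ are independent and centered, with second moments at most one. Hence
$$\mathbb E_g|\langle z_e,z_f\rangle|^2\le q^{-4}\cdot q.$$
There are fewer than $q^3$ such $f$, and $\|z_e\|\le2$. It follows that
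$$\mathbb E_g\sum_{e,f\text{ in row }i}|\langle z_e,z_f\rangle|^2\le17R.\tag{8}$$
The same bound holds for $z'$ in each column, because $u'_e=u'_f$ on the common line.

By Markov's inequality, we can fix $g$ so that the bounds in (6), (7), and both versions of (8) hold within a factor of five, on average over entries, rows, and columns. From now on $g$ is fixed and is part of the instance.

### C.3 The experts

Let $\Theta(p)$, for $p\in\mathbb V^2$, be independent complex Gaussians with independent standard real and imaginary parts. Put
$$\xi(u)=\operatorname{Re}\sum_pu(p)\Theta(p).$$
This Gaussian process has covariance $\operatorname{Re}\langle u,u'\rangle$.

Row $i$ and column $j$ have tables indexed by their $N/q$ lines:
$$T_i(\ell)=q^{-1/2}\sum_{p\in\ell}\Theta(p),\qquad T'_j(\ell)=q^{-1/2}\sum_{p\in\ell}\exp(\mathrm i\,\omega_{\mathcal K,K_j}(p))\,\Theta(p).$$
Within each table, all real and imaginary parts are independent standard Gaussians. By Section C.1, $\xi(u_e)$ is a fixed linear combination of the parts of $T_i$, with coefficients of Euclidean norm one. The same holds for $\xi(u'_e)$ and $T'_j$.

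Round every part by an odd, finitely valued map whose $L^4$ error on a standard Gaussian is at most $\theta$. A rounded table then has $W_0=C_\theta N/q$ bits. Define $a_e$ and $a'_e$ by evaluating the two linear combinations on the rounded tables and clipping to $[-1,1]$.

The rounding errors within a table are independent and centered. Expanding the fourth moment shows that they change each combination by $O(\theta)$ in $L^4$. With (6), this gives
$$\mathbb E\operatorname{avg}|a-a'|^3=O(\theta^3),\qquad \mathbb E[a_e\,\xi(u_e)]\ge\tfrac23-O(\theta).\tag{9}$$
The second bound uses $\mathbb E[Z\,\mathrm{clip}(Z,-1,1)]=\Pr(|Z|\le1)>2/3$ for a standard Gaussian $Z$.

For $W\ge W_0$, use $\lfloor W/W_0\rfloor$ disjoint copies of $\mathbb V^2$, with the same $g$ and independent $\Theta$. All the averaged estimates persist, with $R$ multiplied by the number of copies. Thus
$$R\ge c_\theta\sqrt n\,W.\tag{10}$$
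Since $2m\le\log n$, the hypothesis of Theorem 6 ensures $W\ge W_0$.

### C.4 A common trace cannot follow the experts

Apply Lemma 4 with $\varepsilon=\theta^3$, choosing one array $h$ for each pair $(a,a')$. By (3) and (9), $\mathbb E\operatorname{avg}|a-h|^3=O(A\theta^3)$. Hölder's inequality and (9) then give
$$\mathbb E\operatorname{avg}h_e\,\xi(u_e)\ge\tfrac23-O(A^{1/3}\theta).\tag{11}$$

Suppose that $C_\varepsilon(b+1)\le\theta^{12}R$. Fix a row, and let $\Gamma$ be the covariance of $Z=(\xi(z_e))_e$ over its entries. Then $\operatorname{tr}\Gamma\le4R$, and $\operatorname{tr}\Gamma^2$ is at most the sum in (8).

Split $Z$ into its spectral parts with eigenvalues at most, and above, $\Lambda=\theta^{-6}$. We bound $\mathbb E\langle h,Z\rangle$ in three steps.

1. Replacing the row of $h$ by its nearest point in $\mathcal N$ costs at most $\varepsilon\sqrt R\,\mathbb E\|Z\|\le2\varepsilon R$.
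2. The pairing of a fixed point of $\mathcal N$ with the low part is Gaussian, with variance at most $\Lambda R$. Its expected maximum over $\mathcal N$ is at most $\sqrt{2\Lambda R\ln|\mathcal N|}$.
3. The high part has expected squared norm at most $\operatorname{tr}\Gamma^2/\Lambda$. It contributes at most $\sqrt{R\operatorname{tr}\Gamma^2/\Lambda}$.

After averaging over rows, each contribution is $O(\theta^3R)$. Columns are treated in the same way, so
$$\mathbb E\operatorname{avg}h_e\,\xi(z_e)\le O(\theta^3),\qquad \mathbb E\operatorname{avg}h_e\,\xi(z'_e)\le O(\theta^3).$$
Now (7) and $|h_e|\le1$ imply
$$\mathbb E\operatorname{avg}h_e\,\xi(u_e)\le O(\theta).$$
This contradicts (11) when $\theta$ is a sufficiently small absolute multiple of $A^{-1/3}$. Hence $C_\varepsilon(b+1)>\theta^{12}R$, and (10) proves Theorem 6. □

## D COMPLETE PROOF OF THE MATCHING REPAIR

### D.1 Low mutual information gives a frequently useful trace

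**Lemma 8.** *Let $0<\varepsilon<1$ and $s>0$. Let $(U,V)$ be a finitely supported random pair in $L^3(\nu)$, with $\nu$ finite and $\|U-V\|^3\le s$. Every dense subset of $L^3(\nu)$ contains an $h$ with*
$$\Pr\big\{\|U-h\|^3+\|V-h\|^3<(\beta+\varepsilon)s\big\}\ge2^{-C_\varepsilon(I(U;V)+1)}.$$

*Proof.* Scale so that $s=1$. Given $U$, draw $V_1,V_2,\dots$ independently from the conditional law of $V$. Put $Z_k=(V_1,\dots,V_k)$. Conditional independence and subadditivity of entropy give
$$I(U,V_{k+1};Z_k)=I(U;Z_k)\le k\,I(U;V).\tag{12}$$

**Make the pair almost independent.** Given $Z_k$, draw $\widetilde V_k$ from the conditional law of $V_{k+1}$, independently of $U$. Set
$$\Delta_k=\mathbb E\|U-V_{k+1}\|^3-\mathbb E\|U-\widetilde V_k\|^3 .$$
Apply (4) pointwise to both terms after subtracting $V_1$. Write $x=U-V_1$ and $y_k=V_{k+1}-V_1$, so that $\|x\|\le1$ and $\|y_k\|\le2$.

The pure cubic terms cancel. What remains is a combination, with coefficients $-3,-3,12$, of three terms
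$$\mathbb E\langle f(x),D_k\rangle,\qquad D_k=g(y_k)-\mathbb E[g(y_k)\mid Z_k],$$
where $(f,g)$ is $(\psi,\mathrm{id})$, $(\mathrm{id},\psi)$, or $(\kappa,\kappa)$. In these cases $g(y_k)$ is bounded in $L^p$ by an absolute constant, for $p=3$, $3/2$, and $2$, respectively. Likewise, $f(x)$ is bounded in the dual space. The last case uses the measure $\nu\otimes dt$.

The $D_k$ are martingale differences. For real martingale differences and $1<p<\infty$, Burkholder's (1966) inequality states that
$$\mathbb E\Big|\sum_kD_k\Big|^p\le C_p\,\mathbb E\Big(\sum_kD_k^2\Big)^{p/2}.$$
Applying it pointwise and integrating gives
$$\Big(\mathbb E\Big\|\sum_{k=1}^KD_k\Big\|_p^p\Big)^{1/p}=O\big(K^{1/\min\{p,2\}}\big)=O(K^{2/3}).$$
Since $f(x)$ does not depend on $k$, Hölder's inequality yields $|\sum_{k=1}^K\Delta_k|=O(K^{2/3})$. Taking $K=O(\varepsilon^{-3})$, we find $k\le K$ with
$$\mathbb E\|U-\widetilde V_k\|^3\le1+\varepsilon/4.$$

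**Choose the trace.** Given $Z_k$, the functions $U$ and $\widetilde V_k$ are independent. Define $h(Z_k)$ pointwise as the minimizer in (1) for their conditional laws. It is measurable and lies between finitely many $L^3$ functions. The left side of (1) depends only on the marginals, so
$$\mathbb E\big[\|U-h(Z_k)\|^3+\|V_{k+1}-h(Z_k)\|^3\big]\le\beta(1+\varepsilon/4)\le\beta+\varepsilon/2.$$
By Markov's inequality, this cost is below $\beta+\varepsilon$ with probability at least $\varepsilon/6$.

Let $p_0$ be the probability of the same event when $Z_k$ is drawn independently of $(U,V_{k+1})$. Data processing and (12) give
$$K\,I(U;V)\ge(\varepsilon/6)\log(1/p_0)-1.$$
Some fixed value of $Z_k$ therefore supplies the required $h$. The cost inequality is strict and the support is finite, so $h$ can be moved into any dense subset. □

### D.2 Proof of Theorem 7

Choose $0<\varepsilon<1$ with $4(\beta+\varepsilon)(1+\varepsilon)<A$, and put $t=\lceil\sqrt n\rceil$.

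**Reduction to half of a family.** Write $J_{ij}=\|E_i-E_j\|_{ij}^3$ and $J=\max_{i<j}J_{ij}$. The quantity $J$ takes at most $n^22^{2W}$ values on $\mathcal F$, and every branch stores which one occurs. If $J=0$, then $F$ is Lipschitz and is its own repair for large $L$.

It suffices to encode at least half of any nonempty set $\mathcal U\subset\mathcal F$ on which $J$ is a positive constant. Repeating on the remainder takes at most $nW+1$ rounds, and every branch stores the round number.

Let $P$ be the uniform law on $\mathcal U$. Put $\tau=\varepsilon J/n^2$ and $\sigma=\lceil C'_\varepsilon\,t\log n\rceil$, with $C'_\varepsilon$ sufficiently large.

**Pinning.** For $T\subset[n]$, define the following functions of $F$:
$$\iota^T_{ij}=\log\frac{P(E_i,E_j\mid E_T)}{P(E_i\mid E_T)\,P(E_j\mid E_T)},\qquad \Phi_T=\sum_j\log\frac1{P(E_j\mid E_T)}\ge0.$$
They satisfy $\Phi_T-\Phi_{T\cup\{i\}}\ge\sum_{j\ne i}\iota^T_{ij}$.

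Since $\mathbb E\Phi_\emptyset\le nW$, we have $\Phi_\emptyset\le8nW$ with probability at least $7/8$. For such a model, start from $T=\emptyset$ and repeatedly add any index $i$ violating
$$\sum_{j\ne i}\iota^T_{ij}\le 8nW/t.\tag{13}$$
Each addition lowers $\Phi_T$ by more than $8nW/t$. The process stops with $|T|\le t$, and then (13) holds for every $i$.

For fixed $T,i,j$, we have $\mathbb E\,2^{-\iota^T_{ij}}\le1$, so $P(\iota^T_{ij}<-\sigma)\le2^{-\sigma}$. There are at most $(n+1)^t$ sets $T$ of size at most $t$. Thus, with probability at least $7/8$,
$$\iota^T_{ij}\ge-\sigma\qquad\text{for all } |T|\le t \text{ and } i\ne j.\tag{14}$$

**Lists of traces.** Fix a set $T$ with $|T|\le t$, a value of $E_T$, a pair $i<j$, and integers $\ell\ge0$ and $1\le k\le n^2/\varepsilon+1$. Work under $P(\cdot\mid E_T)$, and consider the pairs $(E_i,E_j)$ with
$$\lceil(\iota^T_{ij})_+\rceil=\ell,\qquad (k-1)\tau\le J_{ij}<k\tau.$$
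Say that $h$ *serves* such a pair if
$$\|E_i-h\|_{ij}^3+\|E_j-h\|_{ij}^3<(\beta+\varepsilon)k\tau.$$

We build a list of admissible traces greedily. While the unserved pairs have probability above $2^{-\sigma-\ell}$, condition on them. The resulting law has density at most $2^{2\ell+\sigma}$ with respect to $P(E_i\mid E_T)P(E_j\mid E_T)$. Mutual information is the least relative entropy to a product measure, so this law has mutual information at most $2\ell+\sigma$.

Lemma 8 supplies an admissible trace serving a fraction at least $2^{-C_\varepsilon(2\ell+\sigma+1)}$ of the unserved mass. Add it to the list. The process stops after $2^{O_\varepsilon(\ell+\sigma)}$ steps.

Sum the unserved mass over $T,i,j,k,\ell$, averaging over $E_T$. The total is at most
$$(n+1)^t\,n^2\,(n^2/\varepsilon+1)\,2^{1-\sigma}\le1/8.$$
Hence at least half of $\mathcal U$ admits a set $T$ satisfying (13), satisfies (14), and has all of its pairs served.

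**Memory and risk.** For such a model, branch $i$ stores $E_i$, $T$, and $E_T$. For each $j\ne i$, it also stores $\ell_{ij}$, $k_{ij}$, and the position of the first serving trace $h_{ij}$ in the corresponding list. Branches $i$ and $j$ decode the same trace.

By (14), $\ell_{ij}\le\iota^T_{ij}+\sigma+1$. By (13) and $W\ge n\log n$, the number of bits per branch is
$$O_\varepsilon\big(tW+nW/t+n\sigma\big)=O_\varepsilon(\sqrt n\,W).$$
The traces satisfy
$$\Psi(h;F)\le\frac{\beta+\varepsilon}3\sum_{i<j}(J_{ij}+\tau)\le4(\beta+\varepsilon)(1+\varepsilon)\,\mathcal S(F)<A\,\mathcal S(F).$$
Lemma 1(ii) turns each stored string into a branch. Since $\mathcal F$ is finite and $L\mathcal R_L^*\to\mathcal S$, the resulting architecture achieves factor $A$ for all large $L$. □

## E NETWORK SIZE

We prove Corollary 3. Use one copy of the construction in Appendix C, so that $W=W_0=\Theta_A(|\mathbb V|^2/q)$. Since $s\ge4$, the size $|\mathbb V|$ is superpolynomial in $n$, while $\log|\mathbb V|=(\log n)^{O_A(1)}$.

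**Computing an array entry.** Encode a block as a pair of lines in $\mathbb V$. Encode a line of direction $v_i$ by its point that vanishes at a fixed coordinate where $v_i=1$. Given the bits of $(j,c)$, a Boolean circuit for row $i$ proceeds in three stages.

1. It selects the $|\mathbb V|$ table entries whose line in the first coordinate is that of $c$. This takes $O_A(W)$ gates.
2. It selects from these the $q$ entries belonging to $c$. This takes $|\mathbb V|\,n^{O_A(1)}$ gates.
3. It computes the phases and the linear combination to accuracy $\theta$, and clips. Each phase is a sum of at most $|\mathcal K|^2\le n^{2s}$ lookups in tables of size $q^2$, and $O_A(\log n)$ bits of precision suffice. This takes $n^{O_A(1)}$ gates.

The total size is $O_A(W)$, and the depth is $(\log n)^{O_A(1)}$. Columns are handled in the same way, without the phase computation. The extra error $\theta$ preserves (9), so Appendix C applies to the computed arrays.

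**Computing the expert.** ReLUs simulate Boolean gates with constant overhead. The sum $\gamma=\sum_{j,c}\gamma_{ijc}$ is computed from the coordinate gaps and the sawtooth $\mathrm{dist}(y,\mathbb Z/w)$. The sawtooth needs $O(\log w)$ units, since $w$ is a power of two.

Wherever $\gamma>0$, both $j$ and $c$ are determined with margin $\eta$. Steep ramps recover their bits exactly there, using $n^{O_A(1)}$ parameters and polylogarithmic depth. Clipping the circuit's output to $[-\gamma,\gamma]$ gives the expert of Appendix A.2 at every input.

**Capacity of the repairs.** A fixed ReLU architecture with $P$ parameters and depth $D$ has pseudo-dimension $O(PD\log P)$ (Bartlett et al., 2019). There are $2^{O(P\log(P+n))}$ wirings. By Sauer's lemma, their union has pseudo-dimension $O(PD\log(P+n))$. Theorem 6 bounds this below by $c_A\sqrt n\,W$. We may assume $D\le P$, so this forces $P\ge n$, and (a) follows.

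The circuits in (b) have descriptions of $O(P(B+\log(P+n)))$ bits. Theorem 6 applies to them directly. □
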